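\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\title{Sharp trade-off between width and weight magnitude\\ in neural network approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well $\beta$-H\"older functions on $[0,1]^d$, $d\geq2$, can be approximated by shallow networks of width $P$ with a Lipschitz activation and parameters bounded by $B$. The best possible error has order $P^{-\beta/(d-1)}+(P\log(PB))^{-\beta/d}$, and one explicit activation attains it in the uniform norm for all $\beta$, $d$, $P$ and $B$. For $L\geq3$ hidden layers the order is $(P^2L^2\log(PB))^{-\beta/d}$ under a mild size condition. As a consequence, least squares over shallow networks attains the minimax regression rate with no logarithmic factor, for every smoothness and with the smallest possible order of width.
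\vskip.2cm
\noindent{\bf Keywords}: neural networks, ridge functions, weight magnitude, discrepancy, nonparametric regression
\end{abstract}

\section{Introduction}
The size of a neural network can be measured by the number of its neurons and by the magnitude of its parameters. Both quantities enter the covering numbers on which statistical guarantees rest, so it is natural to ask how far one of them can be exchanged for the other.

For shallow networks of width $P$ and functions of smoothness $\beta$ in $d$ variables, two different rates are classical. Standard activations give the rate $P^{-\beta/d}$ (\cite{Mh}, \cite{Pe}), and for the logistic and piecewise polynomial ones it is optimal up to a logarithm \cite{MM}. Sums of $P$ arbitrary ridge functions have the faster rate $P^{-\beta/(d-1)}$ (\cite{Ma}, \cite{GSSV}). Maiorov and Pinkus \cite{MP} showed that a single analytic sigmoid attains the faster rate. Their activation contains a dense sequence of univariate functions, and the argument gives no bound on the parameters. This leaves the question of how large the parameters must be to reach the ridge rate, and of what is possible below that size. For deeper networks the corresponding question was recently taken up by Li, Shen, Yang and Zhang \cite{LSYZ}. With parameters bounded by $B$, they obtain the sharp order $(P^2\log(PB))^{-\beta/d}$ at a fixed depth, for $\beta\leq1$ and in $L^p$ with $p<\infty$. The bit complexity of networks of fixed size is studied in \cite{CWW}. To our knowledge, the shallow case has remained open.

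We show that for $d\geq2$, all $\beta>0$ and all $1\leq p\leq\infty$ the answer for one hidden layer is
$$P^{-\beta/(d-1)}+\big(P\log(PB)\big)^{-\beta/d}.$$
No Lipschitz activation does better, and one explicit perturbation of the ReLU attains this order for all $P\geq2$ and $B\geq1$. Thus the ridge rate is reached precisely when $\log B$ has order at least $P^{1/(d-1)}$, and larger parameters bring nothing more. Storing functions in the activation and selecting them by the bias is the idea of \cite{MP}. A univariate version with controlled biases and Lipschitz constants is given in \cite{B}. The difficulty in several variables is to distribute a description of $f$ of optimal length among an optimal number of directions without losing a logarithm in the uniform norm. We do this by sampling the Fourier transform along geometric progressions, in the spirit of the ridge expansions of \cite{Ca} and \cite{Pe}, and rounding the samples with Spencer's discrepancy theorem \cite{Sp}. The lower bound combines \cite{GSSV} with a standard entropy argument.

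With $L\geq3$ hidden layers the same activation attains the optimal order $(P^2L^2\log(PB))^{-\beta/d}$, provided that $P\geq\kappa$ and $BP^L\geq P^\kappa$ for a constant $\kappa$. In this range the law of \cite{LSYZ} therefore extends to every smoothness, to the uniform norm and to every depth from three on. We then derive the minimax rate $n^{-2\beta/(2\beta+d)}$ for least squares regression. For shallow networks this rate was known up to logarithmic factors for $d=1$ \cite{B} and for ReLU$^k$ networks with $\beta<(d+2k+1)/2$ \cite{YZ}. We remove the logarithm with one activation for all $\beta$, and show that width of order $n^{(d-1)/(2\beta+d)}$ is necessary and sufficient. All our upper bounds concern specially constructed activations and say nothing about training.

\section{Trigonometric ridge sums and shallow networks}
For $\rho:\mathbb R\to\mathbb R$, integers $L\geq1$, $P\geq2$ and a real $B\geq1$, let $\mathcal N_\rho(L,P,B)$ be the set of real functions
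$$T_L\circ\rho\circ T_{L-1}\circ\dots\circ\rho\circ T_0$$
on $[0,1]^d$. Here $\rho$ acts coordinatewise, each of the $L$ hidden layers has at most $P$ neurons, and the affine maps $T_i$ have weights and biases in $[-B,B]$. For $\beta>0$ and $k=\lceil\beta\rceil-1$ put
$$\|f\|_{C^\beta}=\max_{|\alpha|\leq k}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=k}\sup_{x\neq y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{\beta-k}},$$
and let $\mathcal H^\beta$ be the unit ball of this norm on $[0,1]^d$. We study
$$E_p(\rho;L,P,B)=\sup_{f\in\mathcal H^\beta}\ \inf_{g\in\mathcal N_\rho(L,P,B)}\|f-g\|_{L^p([0,1]^d)}.$$
It is enough to prove upper bounds for $p=\infty$ and lower bounds for $p=1$. Logarithms are to base $2$. The positive constants $c,C$ may change from line to line and depend only on $d$, $\beta$ and the activation. Each $f\in\mathcal H^\beta$ is extended to $\mathbb R^d$ with support in $[-1,2]^d$ and $\|f\|_{C^\beta}\leq C$.

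\begin{lemma}\label{store}
Let $\mathcal D_1,\mathcal D_2,\dots$ be finite nonempty families of functions on $[-1,1]$, and let $\Lambda_s\geq1$ bound the uniform norms and Lipschitz constants in $\mathcal D_s$. Let $\mu_s>0$ satisfy $\sum_s\mu_s\leq1/2$, and put $\eta_s=\mu_s/(4|\mathcal D_s|)$ and $A_s=\Lambda_s/\eta_s$. There is a $2$-Lipschitz function $\sigma$ with the following properties.
\begin{enumerate}
\item[(i)] $\sigma(t)=t_+:=\max\{t,0\}$ unless $1/2<|t|<1$, and $\sigma(t)-\sigma(-t)=t$ for all $t$.
\item[(ii)] For each $s$ there is an interval $I_s\subset[-1,-1/2]$ of length $\mu_s$, and for each $\varphi\in\mathcal D_s$ there is a point $b$ with $[b-\eta_s,b+\eta_s]\subset I_s$ and
$$\varphi(t)=A_s\,\sigma(b+\eta_st),\qquad t\in[-1,1].$$
\end{enumerate}
\end{lemma}
\begin{proof}
Lay the intervals $I_s$ one after another, starting at $-1$. Split $I_s$ into intervals of length $4\eta_s$, one for each $\varphi\in\mathcal D_s$, and let $b$ be the midpoint of the interval of $\varphi$. Extend $\varphi$ linearly to $[-2,2]$ so that $\varphi(\pm2)=0$, and set $\omega(b+\eta_st)=\varphi(t)/A_s$ for $|t|\leq2$. Set $\omega=0$ outside all these intervals. Each piece of $\omega$ is $1$-Lipschitz and vanishes at its endpoints, so $\omega$ is $1$-Lipschitz. Take $\sigma(t)=t_++\omega(-|t|)$.
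\end{proof}

Define the \emph{cost} of a finite integer sequence $(q_m)$ as $\sum_m\log(2+|q_m|)$. A sequence of cost at most $\ell$ has length at most $\ell$ and satisfies $\sum_m|q_m|\leq2^\ell$. Since $\sum_{k\in\mathbb Z}(2+|k|)^{-3}<1/2$, the sum of $8^{-\mathrm{cost}}$ over all nonempty sequences is less than $1$. Hence at most $8^\ell$ of them have cost at most $\ell$.

For integers $j\geq1$, $\ell\geq2$ and $K=2^j$, let $\mathcal T_{j,\ell}$ be the family of functions
$$t\mapsto\sum_{m=0}^{s}\Big(p_m\cos(2\pi Ke^{m/K}t)+q_m\sin(2\pi Ke^{m/K}t)\Big),$$
where $(p_0,q_0,\dots,p_s,q_s)$ is an integer sequence of cost at most $\ell$. For this family we take $\Lambda=8K4^\ell$ and $\mu=2^{-\ell}/(8j^2)$, so that its factor $A$ satisfies
\begin{equation}\label{gain}
A\leq 2^8j^2K\,2^{6\ell}.
\end{equation}
These values of $\mu$ sum to less than $1/4$. From now on $\sigma$ is the activation given by Lemma \ref{store} for the families $\mathcal T_{j,\ell}$ together with the families listed at the start of Section 3, whose values of $\mu$ also sum to less than $1/4$. It does not depend on $d$ or $\beta$.

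Write $\mathrm e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(y)\mathrm e(-\xi\cdot y)\,dy$. Fix a smooth even function $\chi$ on $\mathbb R^d$ with $\chi(\xi)=1$ for $|\xi|\leq1$ and $\chi(\xi)=0$ for $|\xi|\geq2$. Let $S_t$ be the Fourier multiplier with symbol $\chi(t\xi)$. Its kernel is a Schwartz function with integral $1$ and vanishing higher moments, so Taylor's formula gives
\begin{equation}\label{smooth}
\|f-S_tf\|_\infty\leq Ct^\beta\|f\|_{C^\beta}.
\end{equation}

\begin{lemma}\label{fourier}
Let $f\in\mathcal H^\beta$, $N=2^J\geq4$ and $K_0=2^{\lceil J/2\rceil}$. For $K=K_0,2K_0,4K_0,\dots,N$ there are lists $\Xi_K$ of at most $CK^d$ vectors $w\in\mathbb R^d$ with $|w|_1\leq1$, and real coefficients $p_w,q_w$ indexed by the entries of these lists, such that
\begin{equation}\label{expansion}
\sup_{x\in[0,1]^d}\bigg|f(x)-\sum_K\sum_{w\in\Xi_K}\Big(p_w\cos(2\pi Kw\cdot x)+q_w\sin(2\pi Kw\cdot x)\Big)\bigg|\leq CN^{-\beta}.
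\end{equation}
The coefficients of level $K_0$ have Euclidean norm at most $C$. For $K>K_0$ the coefficients of level $K$ have Euclidean norm at most $CK^{-\beta}$, and $\Xi_K$ consists of at most $CK^{d-1}$ geometric progressions $w,e^{1/K}w,e^{2/K}w,\dots$
\end{lemma}
\begin{proof}
Write $\chi(\xi)-\chi(2\xi)$ as a sum of $2d$ smooth functions, each compactly supported in one of the half-spaces $\{\pm\xi_i>0\}$. For the piece $\chi_*$ supported in $\{\pm\xi_i>0\}$ we use the diffeomorphism
$$\Phi(v)=\pm e^{v_i}(v_1,\dots,v_{i-1},1,v_{i+1},\dots,v_d)$$
of $\mathbb R^d$ onto this half-space. For $\chi_*=\chi$ we use $\Phi(v)=v$. In each case $a=(\chi_*\circ\Phi)|\det\Phi'|$ is smooth and is supported in a fixed closed cube $U$. Choose $\tau=\tau(d)>0$ so small that, for all these maps,
$$|\tau\Phi(v)|_1\leq1,\qquad|\nabla_v(\tau\Phi(v)\cdot z)|\leq1/2\qquad(v\in U,\ |z|_\infty\leq2).$$

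By \eqref{smooth} we may replace $f$ by $S_{1/(\tau N)}f$. By telescoping, this function is a sum of terms
$$\int\chi_*\Big(\frac{\xi}{\tau K}\Big)\hat f(\xi)\mathrm e(\xi\cdot x)\,d\xi=\tau^d\int f(y)\bigg[K^d\int a(v)\mathrm e\big(K\tau\Phi(v)\cdot(x-y)\big)dv\bigg]dy,$$
with $\chi_*=\chi$ for $K=K_0$ and with the $2d$ pieces for each $K>K_0$. For $|z|_\infty\leq2$, Poisson summation gives
$$\sum_{v\in K^{-1}\mathbb Z^d}a(v)\mathrm e\big(K\tau\Phi(v)\cdot z\big)=K^d\sum_{m\in\mathbb Z^d}\int a(v)\mathrm e\big(K(\tau\Phi(v)\cdot z-m\cdot v)\big)dv.$$
For $m\neq0$ the gradient of $\tau\Phi(v)\cdot z-m\cdot v$ has length at least $|m|/2$ on $U$, and its higher derivatives are bounded. Repeated integration by parts bounds the $m$-th integral by $C(K|m|)^{-d-2\beta}$. Therefore, up to an error $CK^{-2\beta}$ on $[0,1]^d$, the term above equals
$$\sum_{v\in U\cap K^{-1}\mathbb Z^d}\tau^da(v)\hat f\big(K\tau\Phi(v)\big)\,\mathrm e\big(K\tau\Phi(v)\cdot x\big).$$
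The errors sum to at most $CK_0^{-2\beta}\leq CN^{-\beta}$. Taking real parts gives \eqref{expansion} with $w=\tau\Phi(v)$. The progressions are obtained by varying $v_i$ with the other coordinates fixed.

For fixed $K$ and $\Phi$, the frequencies $\xi=K\tau\Phi(v)$ are $c$-separated, because $\Phi^{-1}$ is Lipschitz on $\Phi(U)$. The Plancherel--P\'olya inequality then gives $\sum_\xi|\hat G(\xi)|^2\leq C\|G\|_2^2$ for all $G$ supported in a fixed cube. For $K=K_0$ take $G=f$. For $K>K_0$ let $G$ be the difference of $f$ of order $\lceil\beta\rceil$ with step $1/(2K)$ in the $i$-th variable. Then $\|G\|_2\leq CK^{-\beta}$. Since $cK\leq|\xi_i|\leq K$, we also have
$$|\hat G(\xi)|=\big|2\sin(\pi\xi_i/(2K))\big|^{\lceil\beta\rceil}|\hat f(\xi)|\geq c|\hat f(\xi)|,$$
which proves the bound on the coefficients.
\end{proof}

We next round the coefficients. Spencer's theorem \cite{Sp}, combined with the rounding argument of \cite{LSV}, states the following. If $H$ is an $m\times m$ matrix with entries in $[-1,1]$ and $z\in\mathbb R^m$, then there is $q\in\mathbb Z^m$ with
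\begin{equation}\label{spencer}
|q-z|_\infty\leq1,\qquad|H(q-z)|_\infty\leq C_0\sqrt m,
\end{equation}
where $C_0$ is an absolute constant.

\begin{lemma}\label{round}
Let $\Delta=N^{-\beta-d/2}$. In Lemma \ref{fourier} one may assume that, on all levels $K>K_0$, the numbers $p_w/\Delta$ and $q_w/\Delta$ are integers of total cost at most $CN^d$.
\end{lemma}
\begin{proof}
Let the columns of $H$ be the values of the sines and cosines of the levels $K>K_0$ on the grid $(4N)^{-1}\mathbb Z^d\cap[-2,2]^d$. There are at most $CN^d$ rows and columns, and we make $H$ square by adding zeros. Apply \eqref{spencer} to the coefficients divided by $\Delta$. The resulting change $R$ of the trigonometric sum satisfies $|R|\leq C\Delta N^{d/2}$ on the grid and $|R|\leq C\Delta N^d$ on $\mathbb R^d$.

Let $\Theta$ be the Schwartz function with $\hat\Theta(\xi)=\chi(4\xi)$. All frequencies of $R$ have length at most $N$, so Poisson summation gives
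$$R(x)=\sum_{m\in\mathbb Z^d}R\Big(\frac m{4N}\Big)\Theta(4Nx-m).$$
Let $x\in[0,1]^d$. The grid points contribute at most $C\Delta N^{d/2}$. All other $m$ satisfy $|4Nx-m|\geq4N$, and the sum of $|\Theta(4Nx-m)|$ over them is at most $CN^{-d}$. Hence $|R(x)|\leq CN^{-\beta}$, and \eqref{expansion} is preserved. The norm of the coefficients of level $K$ changes by at most $C\Delta K^{d/2}\leq CK^{-\beta}$.

Put $Y=(N/K)^{\beta+d/2}$. By the Cauchy--Schwarz inequality, the absolute values of the integers of level $K$ sum to at most $CK^{d/2-\beta}/\Delta=CK^dY$. As $\log(2+|q|)\leq\log(2Y)+2|q|/Y$, their cost is at most $CK^d\log(2N/K)$. The sum over dyadic $K\leq N$ is at most $CN^d$.
\end{proof}

For the lower bounds, and later for regression, we need the usual entropy estimate. Put
$$V=P\log(PB)\ \text{ if }L=1,\qquad V=P^2L^2\log(PB)\ \text{ if }L\geq2.$$

\begin{lemma}\label{entropy}
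Let $\rho$ be Lipschitz. For $0<\delta\leq1$, the set $\mathcal N_\rho(L,P,B)$ has a $\delta$-net in the uniform norm whose cardinality has logarithm at most $CV(1+\log(1/\delta)/\log V)$. Moreover, $E_1(\rho;L,P,B)\geq cV^{-\beta/d}$.
\end{lemma}
\begin{proof}
Let $\Lambda\geq1$ bound $|\rho(0)|$ and the Lipschitz constant of $\rho$, and put $D=2\Lambda(P+d+1)B$. By induction on $k$, the neurons of layer $k$ are bounded by $D^k$, and changing every parameter by at most $h$ within $[-B,B]$ changes them by at most $kD^kh$. The same holds for the output with $k=L+1$. If $W$ is the number of parameters, rounding them gives a $\delta$-net with logarithmic cardinality at most $CW(L\log(PB)+\log(1/\delta))$. The first claim follows because $WL\log(PB)\leq CV$ and $\log V\leq CL\log(PB)$.

For small $\varepsilon$, signed sums of disjoint bumps and the Varshamov--Gilbert bound give $2^{c\varepsilon^{-d/\beta}}$ functions in $\mathcal H^\beta$ at mutual $L^1$-distances at least $\varepsilon$. Suppose that $E_1<\varepsilon/4$ for $\varepsilon=\theta V^{-\beta/d}$. Then an $\varepsilon/4$-net of the networks has at least as many elements as this set of functions. Thus $c\theta^{-d/\beta}V\leq CV(1+\log(1/\theta))$, which is false for a small enough constant $\theta$.
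\end{proof}

\begin{theorem}\label{shallow}
Let $d\geq2$, $\beta>0$ and $1\leq p\leq\infty$. For all $P\geq2$ and $B\geq1$,
\begin{equation}\label{upper}
E_p(\sigma;1,P,B)\leq C\Big(P^{-\beta/(d-1)}+\big(P\log(PB)\big)^{-\beta/d}\Big).
\end{equation}
Conversely, for every Lipschitz activation $\rho$,
$$E_p(\rho;1,P,B)\geq c\Big(P^{-\beta/(d-1)}+\big(P\log(PB)\big)^{-\beta/d}\Big).$$
\end{theorem}
\begin{proof}
We first show that the trigonometric sum of Lemma \ref{round} is a shallow $\sigma$-network with parameters bounded by $B$ and width at most
\begin{equation}\label{width}
C_1\big(N^{d-1}+N^d/\log(NB)\big).
\end{equation}
Put $\ell=\lceil\frac1{12}\log(BN^{\beta/2})\rceil$, so that $\ell\geq c\log(NB)$. Call an entry $w$ \emph{single} if it has level $K_0$ or if the pair $(p_w/\Delta,q_w/\Delta)$ costs more than $\ell$. There are at most $C(N^{d/2}+N^d/\ell)$ single entries, and $d/2\leq d-1$. After their removal at most $C(N^{d-1}+N^d/\ell)$ progressions remain. Cut each of them into segments of cost at most $2\ell$ such that every segment except the last costs more than $\ell$. By Lemma \ref{round}, the number of segments is again at most $C(N^{d-1}+N^d/\ell)$.

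A segment of level $K=2^j$ that starts at $w$ contributes $\Delta\varphi(w\cdot x)$ with $\varphi\in\mathcal T_{j,2\ell}$. Since $|w|_1\leq1$, Lemma \ref{store} represents it by one neuron with inner weights and bias in $[-1,1]$. By \eqref{gain}, its output weight is at most
$$2^8J^2N2^{12\ell}\Delta\leq CJ^2N^{1-d/2-\beta/2}B\leq CB.$$
Thus a bounded number of copies with output weights at most $B$ suffices.

The sine and cosine of a single entry belong to $\mathcal T_{j,3}$. Hence a single entry of level $K$ needs at most $2+CJ^2K(|p_w|+|q_w|)/B$ neurons. By the Cauchy--Schwarz inequality and $1+d/2\leq d$,
$$\sum_K\sum_{w\in\Xi_K}K(|p_w|+|q_w|)\leq CK_0^d+C\sum_{K>K_0}K^{d-\beta}\leq CN^{d-\gamma},\qquad\gamma=\min\{\beta,1\}.$$
As $J^2N^{-\gamma}/B\leq C/\log(NB)$, this proves \eqref{width}.

Now let $Y=\min\{P^{1/(d-1)},(P\log(PB))^{1/d}\}$, and note that $Y\geq P^{1/d}$. Fix $\theta\in(0,1/2]$ with $C_1(\theta^{d-1}+2d\theta^d)\leq1$. If $P<(2/\theta)^{2d}$, the zero network gives \eqref{upper}. Otherwise let $N$ be the power of two in $(\theta Y/2,\theta Y]$. Then $N\geq P^{1/(2d)}\geq4$, so $\log(NB)\geq\log(PB)/(2d)$ and \eqref{width} is at most $P$. The error is at most $CY^{-\beta}$, which proves \eqref{upper}.

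The second term of the lower bound is given by Lemma \ref{entropy}. For the first term, let $\mathcal R_P$ be the set of sums of $P$ continuous ridge functions $x\mapsto\varphi(w\cdot x)$. It contains $\mathcal N_\rho(1,P,B)$. Fix a ball $\Omega\subset[0,1]^d$ and measure distances in $L^1(\Omega)$. It is proved in \cite{GSSV} that, for each integer $r\geq1$ and each $P$, the unit ball of $W^{r,\infty}(\Omega)$ contains a function at distance at least $c(d,r)P^{-r/(d-1)}$ from $\mathcal R_P$. We deduce the case of real $\beta$. By monotonicity we may assume that $P$ is large.

Put $r=\lceil\beta\rceil$ and $\varepsilon=P^{-1/(d-1)}$. After extension we obtain $h$ on $\mathbb R^d$ with $\|h\|_{C^r}\leq C$ and $\dist(h,\mathcal R_{2P})\geq c_1\varepsilon^r$. Let $t=D\varepsilon\leq1$, where $D$ is a large constant. Since $\|S_th\|_{C^{r+1}}\leq C/t$, the bound \eqref{upper} with smoothness $r+1$ and $B\to\infty$ gives
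$$\dist(S_th,\mathcal R_P)\leq C\varepsilon^r/D\leq c_1\varepsilon^r/2.$$
Hence $\dist(h-S_th,\mathcal R_P)\geq c_1\varepsilon^r/2$. On the other hand, $\|h-S_th\|_\infty\leq Ct^r$ and $\|h-S_th\|_{C^r}\leq C$, so interpolation gives $\|h-S_th\|_{C^\beta}\leq Ct^{r-\beta}$. Normalizing $h-S_th$, we get an element of $\mathcal H^\beta$ at distance at least $c\varepsilon^\beta$ from $\mathcal R_P$.
\end{proof}

When $B$ is at least a fixed power of $P$, the activation can be as regular as the one in \cite{MP}.

\begin{corollary}
There is a bounded, Lipschitz, strictly increasing and real analytic activation $\tilde\sigma$ for which \eqref{upper} holds whenever $d\geq2$, $\beta>0$ and $B\geq P^\kappa$, where $\kappa=\kappa(d,\beta)$.
\end{corollary}
\begin{proof}
For $\lambda\geq3$, the family $\mathcal D_\lambda=\bigcup_{j\leq\lambda}\mathcal T_{j,\lambda}$ has at most $16^\lambda$ members. They and their derivatives are bounded on $\mathbb R$ by $8^{\lambda+1}$. Assign to them disjoint intervals $[b_{\lambda,\varphi}-2,b_{\lambda,\varphi}+2]\subset[64^\lambda,2\cdot64^\lambda]$. Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a small absolute constant $c_0$, the even function
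$$\omega(t)=c_0\sum_{\lambda}\sum_{\varphi\in\mathcal D_\lambda}2^{-15\lambda}(\zeta\varphi)(|t|-b_{\lambda,\varphi})$$
satisfies $|\omega(t)|,|\omega'(t)|\leq1/(4+4t^2)$. Whitney's approximation theorem \cite{W} gives a real analytic $\tilde\omega$ such that $|\tilde\omega-\omega|$ and $|\tilde\omega'-\omega'|$ are at most $e^{-t^2}/4$. After symmetrization it is even. Then $\tilde\sigma=\arctan+\tilde\omega$ has the stated regularity, and for $\varphi\in\mathcal D_\lambda$, $b=b_{\lambda,\varphi}$ and $|t|\leq1$,
$$\Big|\varphi(t)-\frac{2^{15\lambda}}{2c_0}\big(\tilde\sigma(b+t)+\tilde\sigma(-b-t)\big)\Big|\leq C2^{15\lambda}\exp(-64^{2\lambda}).$$
Repeat the proof of \eqref{upper} with $\lambda=\lfloor(\log B)/16\rfloor$ and $\ell=\lfloor\lambda/2\rfloor$, using two neurons for each segment and for each single sine or cosine. For large $\kappa$ we have $N\leq P\leq2^\lambda$ and $\ell\geq c\log(NB)$, and all parameters are at most $C2^{15\lambda}\leq B$. The additional error is at most $C2^{16\lambda}\exp(-64^{2\lambda})\leq CN^{-\beta}$.
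\end{proof}

In particular, the rate $P^{-\beta/(d-1)}$ of \cite{MP} can be attained by an analytic sigmoid with parameters of size $\exp(CP^{1/(d-1)})$. By Theorem \ref{shallow}, every Lipschitz activation that attains this rate needs parameters of size $\exp(cP^{1/(d-1)})$ for large $P$.

\section{Tensor product splines and deep networks}
We now list the remaining families stored in $\sigma$. For $r\geq2$ let $\psi$ be the cardinal B-spline of order $r$. It is $1$-Lipschitz, takes values in $[0,1]$ and vanishes outside $(0,r)$. Put $s(y)=\psi(2r(y-\lfloor y\rfloor))$. Let $h$ be the continuous function that equals $m$ on $[m,m+1/2]$ and is linear on $[m+1/2,m+1]$ for each $m\in\mathbb Z$. For integers $M\geq2$, the family $\mathcal G_{r,M}$ consists of $t\mapsto s(Mt)$ and $t\mapsto h(Mt)$, with $\Lambda=2rM$ and $\mu=2^{-r}/(8M^2)$.

Extend a finite integer sequence $q=(q_0,\dots,q_k)$ by zeros. Its \emph{$r$-cost} is the cost of its $r$-th backward differences at the positions $0,\dots,k$. For integers $d,\lambda\geq1$ and $r\geq2$, the family $\mathcal S_{d,r,\lambda}$ consists of the functions
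$$\varphi_q(t)=q_{\lfloor2^\lambda t\rfloor}\dist(2^\lambda t,\mathbb Z)^d,$$
where $q$ has $r$-cost at most $\lambda$. The differences determine $q$, so there are at most $8^\lambda$ such sequences, and their entries are at most $\lambda^{r-1}2^\lambda\leq2^{r\lambda}$ in absolute value. We take $\Lambda=2^{(r+1)\lambda}$ and $\mu=2^{-d-r-\lambda}/8$. This completes the definition of $\sigma$.

Fix $r=\lceil\beta\rceil+1$. For $M\geq2$, $k\in\{1,\dots,2r\}^d$ and $x\in[0,1]^d$ put
$$K=2r(M-1),\qquad y_{k,i}=\frac{Kx_i+k_i}{2r}\in(0,M],\qquad u_k=\sum_{i=1}^dM^{i-1}h(y_{k,i})\in[0,2M^d].$$
If $s(y_{k,i})\neq0$ for all $i$, then $u_k\in\{0,\dots,M^d-1\}$. Given integer sequences $q^k$ indexed by this set, define
\begin{equation}\label{spline}
F(x)=K^{-\beta}\sum_kq^k_{u_k}\prod_{i=1}^ds(y_{k,i}),
\end{equation}
where a term is zero if its product is zero. The next lemma is a form of the Kolmogorov--Tikhomirov encoding of smooth functions \cite{KT}, which is used for deep networks in \cite{YaZ}.

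\begin{lemma}\label{code}
For $f\in\mathcal H^\beta$ and $M\geq2$ there is a function \eqref{spline} with $\|f-F\|_\infty\leq CM^{-\beta}$ and with the following property. If $\ell\geq\log M$, then every run of at most $\ell$ consecutive entries of a sequence $q^k$ has $r$-cost at most $C\ell$.
\end{lemma}
\begin{proof}
Let $\Psi(x)=\prod_i\psi(x_i)$. There is a finitely supported sequence $(\gamma_\nu)$, depending only on $r$ and $d$, such that the quasi-interpolant
$$\sum_{\nu\in\mathbb Z^d}G(\nu/K)\Psi(Kx-\nu),\qquad G=\sum_\nu\gamma_\nu f(\cdot+\nu/K),$$
reproduces polynomials of degree less than $r$ (\cite{BHR}, Chapter III). By Taylor's formula it approximates $f$ within $CK^{-\beta}$. The translates of $\Psi$ form a nonnegative partition of unity, so rounding the coefficients to multiples of $K^{-\beta}$ preserves this bound.

Write $\nu=2rm-k$ with $m\in\mathbb Z^d$ and $k\in\{1,\dots,2r\}^d$. The term with index $\nu$ vanishes unless $0<y_{k,i}-m_i<1/2$ for all $i$. In that case $0\leq m_i<M$, $h(y_{k,i})=m_i$ and $\Psi(Kx-\nu)=\prod_is(y_{k,i})$. Thus we obtain \eqref{spline}, where the entry of $q^k$ at position $\sum_iM^{i-1}m_i$ is a nearest integer to $K^\beta G((2rm-k)/K)$.

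The sequence $q^k$ consists of rows of length $M$ in which only $m_1$ varies. As $\|G\|_{C^\beta}\leq C$, its entries are bounded by $CM^\beta$, and the $r$-th differences inside a row are bounded by $C$. In a run, the only exceptions to the latter bound are the first $r$ positions of the run and of each row. There are at most $r(\ell/M+3)$ of them, and each costs at most $C\log M$. The total is at most $C\ell$.
\end{proof}

In the network below, $Q^2$ weights between two layers select among $Q^2$ pieces of data, as in \cite{SYZ} and \cite{LSYZ}. While passing from one piece to another, the input of a neuron crosses unrelated parts of $\sigma$, which is an obstacle to uniform approximation. We use the polarization identity for products (see also \cite{LTR}) in such a way that these values cancel exactly.

\begin{lemma}\label{net}
Let $m,Q\geq1$ and $\ell\geq\log M$ be integers with $mQ^2\ell\geq M^d$. Then the function $F$ of Lemma \ref{code} equals $Ag$, where $0<A\leq2^{C_2\ell}$, $g\in\mathcal N_\sigma(2m+1,C_2Q,1)$ and $C_2=C_2(d,\beta)$ is an integer.
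\end{lemma}
\begin{proof}
The $(2r)^d$ values of $k$ are treated in parallel, so we fix one and omit it from the notation. By Lemma \ref{store} for $\mathcal G_{r,M}$, the first layer computes $s(y_i)/A_1$ and $h(y_i)/A_1$, $i\leq d$, with parameters in $[-1,1]$ and $1\leq A_1\leq CM^3$. Put $\delta=1/(4A_1M^d)$. The quantities $\delta u$ and $\delta s(y_i)$ are linear combinations of these neurons with weights in $[0,1]$. They lie in $[0,1/2]$, where $\sigma$ is the identity, so $d+1$ neurons carry them through all later layers.

Choose an integer $\lambda\leq C\ell$ that bounds the $r$-costs in Lemma \ref{code} and satisfies $2^{-\lambda}\leq\delta$. Let $\eta$, $A_2$ and $I$ be the scale, factor and interval of $\mathcal S_{d,r,\lambda}$, and put $\varepsilon=2^{-\lambda}\eta$. Then $A_2\leq2^{C\ell}$, $|I|\leq\delta$, $\varepsilon\leq\delta$ and $2^\lambda\geq4M^d$.

Split the indices $0,\dots,M^d-1$ into consecutive runs of $\ell$ indices. Group the runs into strips of $Q$ consecutive runs, and the strips into blocks of $Q$ consecutive strips. The last run, strip and block may be shorter. There are at most $m$ blocks, and each is given two layers.

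Fix a block, and let $a_1<a_2<\dots$ be the first indices of its strips. Fix also $\nu\leq Q$. Let $z_j$ be the first index of the $\nu$-th run in the $j$-th strip. The entries of $q$ on this run define a member of $\mathcal S_{d,r,\lambda}$, whose bias in Lemma \ref{store} we denote by $b_j$. If the run is missing, use the sequence $(0)$ and $z_j=0$. Put $v_j=b_j-\varepsilon z_j\in I$ and
$$v(u)=v_1+\sum_{j\geq2}(v_j-v_{j-1})\big((u-a_j+1)_+-(u-a_j)_+\big).$$
For an integer $u$ we have $v(u)=v_j$, where $j$ is the last index with $a_j\leq u$, or $j=1$ if there is none.

The first layer of the block computes $\delta(u-a_j+1)_+$ and $\delta(u-a_j)_+$ for $j\geq2$. The arguments lie in $[-1/2,1/2]$, where $\sigma$ is the ReLU. These at most $2Q$ neurons do not depend on $\nu$. The second layer contains, for each $\nu$, the $2^d$ neurons in the sum
\begin{equation}\label{lookup}
\sum_{S\subset\{1,\dots,d\}}(-1)^{d-|S|}\sigma\big(v(u)+\varepsilon u+\varepsilon t_S\big),\qquad t_S=\frac1{2d}\sum_{i\in S}s(y_i)\in[0,1/2].
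\end{equation}
Their parameters lie in $[-1,1]$, because $|v_j-v_{j-1}|\leq\delta$ and $\varepsilon\leq\delta$.

If $s(y_i)=0$ for some $i$, the terms of \eqref{lookup} cancel in pairs, whatever the values of $\sigma$ are. Otherwise $u$ is an integer, and the argument of $\sigma$ is $b_j+\eta2^{-\lambda}(u-z_j+t_S)$ with $|u-z_j+t_S|\leq2^\lambda$. By Lemma \ref{store}, the neuron then equals $q_ut_S^d/A_2$ if $u$ belongs to the selected run, and zero otherwise. The first case occurs for exactly one block and one $\nu$. Since
$$\sum_S(-1)^{d-|S|}t_S^d=\frac{d!}{(2d)^d}\prod_{i=1}^ds(y_i),$$
the sum $g$ of \eqref{lookup} over all $\nu$, all blocks and all $k$ satisfies $F=Ag$ with $A=K^{-\beta}(2d)^dA_2/d!$. Two more neurons per layer carry the partial sums of $g$, by the identity $t=\sigma(t)-\sigma(-t)$.
\end{proof}

\begin{theorem}\label{deep}
Let $d\geq1$, $\beta>0$ and $1\leq p\leq\infty$. There is $\kappa=\kappa(d,\beta)$ such that, if $L\geq3$, $P\geq\kappa$ and $BP^L\geq P^\kappa$, then
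$$E_p(\sigma;L,P,B)\leq C\big(P^2L^2\log(PB)\big)^{-\beta/d}.$$
For every Lipschitz activation $\rho$ we have $E_p(\rho;L,P,B)\geq c(P^2L^2\log(PB))^{-\beta/d}$.
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{entropy}. For the upper bound put
$$m=\lceil(L-2)/4\rceil\geq L/12,\qquad k=L-1-2m\geq(L-3)/2,\qquad\Gamma=L\log(PB)\geq\kappa\log P.$$
A layer with $\lfloor P/2\rfloor$ copies of the pair $\sigma(t),\sigma(-t)$ multiplies $t$ by any factor between $0$ and $\lfloor P/2\rfloor B$. So if $g\in\mathcal N_\sigma(2m+1,P,1)$, then $Ag\in\mathcal N_\sigma(L,P,B)$ for all $0\leq A\leq B(\lfloor P/2\rfloor B)^k$. For $\kappa\geq6$ the last quantity is at least $2^{\Gamma/16}$. Indeed, if $L\geq4$, then $k\geq L/8$ and $\lfloor P/2\rfloor\geq\sqrt P$, while if $L=3$, then $B\geq P$.

Take $\ell=\lfloor\Gamma/(16C_2)\rfloor$, $Q=\lfloor P/C_2\rfloor$ and $M=\lfloor(mQ^2\ell)^{1/d}\rfloor$. For large $\kappa$ we have $Q\geq1$, $M\geq2$ and
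$$\log M\leq2\log P+2\log\Gamma\leq2\Gamma/\kappa+2\log\Gamma\leq\ell.$$
Lemmas \ref{code} and \ref{net} now give a network in $\mathcal N_\sigma(L,P,B)$ with error at most $CM^{-\beta}$, and $M^d\geq cP^2L\Gamma$.
\end{proof}

We finally apply these results to regression. Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ takes values in $[0,1]^d$,
$$Y=f_0(X)+\epsilon,\qquad f_0\in\mathcal H^\beta,$$
and $\epsilon$ is standard normal and independent of $X$. For uniformly distributed $X$ the minimax squared risk has order $n^{-2\beta/(2\beta+d)}$ \cite{St}. Consider the least squares estimator
$$\hat f_n\in\argmin_{g\in\mathcal N_\sigma(L,P,B),\ \|g\|_\infty\leq2}\ \sum_{i=1}^n(Y_i-g(X_i))^2,$$
and let $V$ be as in Lemma \ref{entropy}.

\begin{theorem}
Let $a\geq1$ and $a^{-1}\leq Vn^{-d/(2\beta+d)}\leq a$. Suppose either that $L=1$, $d\geq2$ and $P\geq a^{-1}n^{(d-1)/(2\beta+d)}$, or that $L,P,B$ satisfy the conditions of Theorem \ref{deep}. Then, for every distribution of $X$,
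$$\sup_{f_0\in\mathcal H^\beta}\mathbb E\big[(\hat f_n(X)-f_0(X))^2\big]\leq C(d,\beta,a)\,n^{-2\beta/(2\beta+d)}.$$
Conversely, let $d\geq2$, let $X$ be uniform and let $\rho$ be Lipschitz. If an estimator with values in $\mathcal N_\rho(1,P,B)$ has worst-case risk at most $an^{-2\beta/(2\beta+d)}$, then
$$P\geq c'n^{(d-1)/(2\beta+d)}\quad\text{and}\quad P\log(PB)\geq c'n^{d/(2\beta+d)},$$
where $c'=c'(d,\beta,a,\rho)>0$.
\end{theorem}
\begin{proof}
Let $\mathcal F$ be the class over which we minimize, and let $\mathcal K(\delta)$ be its covering number in the uniform norm. The oracle inequality of \cite{SH}, Lemma 4, bounds the risk by an absolute constant times
$$\inf_{g\in\mathcal F}\|g-f_0\|_\infty^2+\frac{1+\log\mathcal K(\delta)}n+\delta,\qquad0<\delta\leq1.$$
A best uniform approximation of $f_0$ from $\mathcal N_\sigma(L,P,B)$ is at least as good as the zero network, so it belongs to $\mathcal F$. By Theorem \ref{shallow} or Theorem \ref{deep}, the first term is therefore $O(n^{-2\beta/(2\beta+d)})$. Take $\delta=1/n$. As $\log n=O(\log V)$, Lemma \ref{entropy} gives $\log\mathcal K(\delta)=O(V)$, and the other two terms obey the same bound.

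For the converse, the worst-case risk of any estimator with values in $\mathcal N_\rho(1,P,B)$ is at least $E_2(\rho;1,P,B)^2$. Both conditions now follow from Theorem \ref{shallow}.
\end{proof}

Thus the minimax rate is attained by shallow networks along a whole curve. At one end the width has order $n^{d/(2\beta+d)}/\log n$ and $B=1$. At the other end the width has order $n^{(d-1)/(2\beta+d)}$ and $\log B$ has order $n^{1/(2\beta+d)}$.

The one depth that our theorems leave undetermined is $L=2$. If the proof of Lemma \ref{net} is carried out with a single strip, so that $M^d\leq Q\ell$, then $v$ is constant and the middle layer can be dropped. This gives $E_\infty(\sigma;2,P,B)\leq C(P\log B)^{-\beta/d}$ for $P\geq\kappa$ and $B\geq P^\kappa$. Hence the ridge term already disappears with two hidden layers, and by Lemma \ref{entropy} the bound is sharp in $B$ for fixed $P$. We do not know the exact dependence on $P$ in this case.

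\end{document}
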